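# Size of the Solution Set of the Plane Inverse Kinematic Problem for Nonsmooth Media

Claude

*Autonomous unpublished manuscript*

**Summary.** First-arrival times between the boundary points of a plane disc are considered. The refractive index is only assumed to be lower semicontinuous with values in $[1/N,N]$, so caustics, discontinuities and regions without rays are admitted. It is proved that two such indices with the same data differ in $L^2$ by at most $C(N)\sqrt{\kappa}$, where $\kappa$ is the total size of the kinks of the data. For $N\ge 10$ the exponent cannot be improved. In particular, data which are $C^1$ off the diagonal determine the index almost everywhere. Muhometov's stability inequality extends to the whole class once a kink term is added.

As an application, uniqueness for $C^1$ data and a stability estimate are obtained for the plane parallel scanning geometry of ultrasound tomography.

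*Subject Classifications:* AMS 53C65, 35R30, 65R32.

## 1. Introduction

Let $D\subset R^2$ be the closed unit disc and let $p(s)=(\cos s,\sin s)$. For $N\ge1$ let $\mathcal N$ be the set of lower semicontinuous functions $n:D\to[1/N,N]$. A refractive index $n\in\mathcal N$ defines the first-arrival times

$$d(x,y)=\min_\gamma\int_\gamma n\,d\sigma,\qquad \tau(s,t)=d(p(s),p(t)), \tag{1.1}$$

where $\gamma$ runs through the rectifiable curves in $D$ from $x$ to $y$. The minimum is attained by lower semicontinuity. The minimizers are simple arcs and will be called *rays*. The inverse kinematic problem is to find $n$ from $\tau$.

Meyn [12] used this problem, in another scanning geometry, as his example of an underdetermined nonlinear equation. He takes the absolute minimum as in (1.1), leaves the smoothness of $n$ unspecified, and points out that there may be many solutions. Neither his phantom (tubes of saline in water) nor his bilinear trial functions are smooth. This suggests a question: *how large can the solution set be for such media, and can its size be bounded from the data alone?*

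The known positive results concern regular media. Muhometov [14] proved uniqueness and stability for smooth simple indices, i.e. the boundary is strictly convex and geodesics between points are unique and free of conjugate points. Croke [1] obtained uniqueness from Santaló's formula, and Guillarmou, Mazzucchelli and Tzou [5] treated smooth nonconvex surfaces without conjugate points. For the linearized problem, Ilmavirta and Kykkänen [6] reach simple metrics of class $C^{1,1}$; see [9, 10] for further work at finite regularity. Below $C^{1,1}$ there need not be a geodesic flow.

Without simplicity, uniqueness can fail because of slow layers (Gerver and Markushevich [4]) or regions avoided by all rays (McKinnon and Bates [11]). Conjugate points also make the linearized plane problem unstable (Monard, Stefanov and Uhlmann [13]). I know of no earlier estimate that covers arbitrary media of these kinds, even smooth ones.

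For almost every $s$, the slope $\partial_s\tau(s,t)$ is a nondecreasing function of $t\in(s,s+2\pi)$ (Sect. 2). It typically jumps where one branch of arrivals overtakes another. Let $J(s)$ be the sum of its jumps, and call

$$\kappa=\int_0^{2\pi}J(s)\,ds \tag{1.2}$$

the *kink mass* of the data. It is shown in Sect. 4 that all $n,\tilde n\in\mathcal N$ satisfy

$$\|n-\tilde n\|^2\le\frac1{2\pi}\int_0^{2\pi}\!\!\int_0^{2\pi}|\partial_s(\tau-\tilde\tau)|^2\,ds\,dt+C(\kappa+\tilde\kappa), \tag{1.3}$$

and that for $N\ge10$ the power of $\kappa$ is optimal. For smooth simple indices the last term vanishes, and (1.3) is Muhometov's inequality.

The main step is a version of Santaló's formula with an error of order $\kappa$ (Sects. 2 and 3). Since Liouville's theorem is not available, it is obtained by counting the crossings of rays in two ways. Three ingredients have precedents. The measure on rays defined by the data goes back to Crofton's formula and was used by Otal [15]. Lemma 2.1 is a form of the cyclic ordering of distance functions used by Ivanov [7]. Lemma 3.1 is in the spirit of the inequalities of Freedman and He [3] between energy and crossing number. The passage from Santaló's formula to uniqueness follows [1]. The last section deals with the equation of [12] itself.

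The following notation is used. $|\cdot|$ denotes the Euclidean norm, the operator norm or Lebesgue measure, $\|\cdot\|$ is the $L^2$-norm, and $d\sigma$ is arc length. $C$ denotes constants depending only on $N$. Quantities with a tilde belong to $\tilde n$.

## 2. Density of the Rays in a Nonsmooth Medium

We repeatedly use the fact that two paths in $D$ meet if their end points alternate on $\partial D$. Put $\rho(s,x)=d(p(s),x)$. This function is $N$-Lipschitz in $s$.

**Lemma 2.1.** *For $x,y\in D$,*

$$\int_0^{2\pi}|\partial_s\rho(s,x)-\partial_s\rho(s,y)|\,ds\le4d(x,y),$$

*with equality if $x,y\in\partial D$.*

*Proof.* Let $G(z)=d(z,x)-d(z,y)$ and $g(s)=G(p(s))$. By the triangle inequality, $G$ does not increase along a ray running to $x$, and it does not decrease along a ray running to $y$. Hence there are no $s_1,s_2,s_3,s_4$ in cyclic order with

$$\max\{g(s_1),g(s_3)\}<\min\{g(s_2),g(s_4)\}.$$

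Otherwise the rays from $p(s_1),p(s_3)$ to $x$ would be disjoint from the rays from $p(s_2),p(s_4)$ to $y$.

Consequently $g$ is monotone on both arcs between a minimum point and a maximum point, and its variation is $2(\max g-\min g)$. Finally $|g|\le d(x,y)$, and both values $\pm d(x,y)$ are attained if $x,y\in\partial D$. □

If $s_1<s_2<t_1<t_2<s_1+2\pi$, the rays from $p(s_1)$ to $p(t_1)$ and from $p(s_2)$ to $p(t_2)$ meet. Exchanging their final parts gives

$$\tau(s_2,t_1)-\tau(s_1,t_1)\le\tau(s_2,t_2)-\tau(s_1,t_2). \tag{2.1}$$

We discard the null set of those $s\in[0,2\pi)$ for which $g_s(t)=\partial_s\tau(s,t)$ fails to exist for some rational $t$. By (2.1), $g_s$ is nondecreasing on the part of $(s,s+2\pi)$ where it exists, and it exists at every $t$ with $g_s(t-)=g_s(t+)$. Put

$$A=\{(s,c)\mid \inf g_s<c<\sup g_s\},\qquad\text{so that } |A|\le4\pi N.$$

A *ray family* consists of a measurable set $L\subset A$ and a measurable assignment $\ell\mapsto\gamma_\ell$ with the following property. For $\ell=(s,c)\in L$, the curve $\gamma_\ell$ is a ray from $p(s)$ to a point $p(t)$, $s<t<s+2\pi$, and

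$$\tau(s',t)\ge\tau(s,t)+c(s'-s)+o(|s'-s|)\qquad(s'\to s). \tag{2.2}$$

The number $k=|A\setminus L|$ is the *defect* of the family. Rays of constant speed form a Borel subset of $C([0,1],D)$, so the choices of rays made in this paper can be made measurably by the Jankov–von Neumann theorem [8, Th. 18.1].

There is always a family with $k=\kappa$. For $(s,c)\in A$ let

$$t(s,c)=\sup\{t\mid g_s(t)<c\}.$$

At $t=t(s,c)$ we have $g_s(t-)\le c\le g_s(t+)$. Let $L$ be the Borel set on which these two limits agree. There $\partial_s\tau(s,t(s,c))=c$, so (2.2) holds for any ray from $p(s)$ to $p(t(s,c))$. The omitted values of $c$ lie in the jump intervals of $g_s$ and have measure $J(s)$. This family will be called *canonical*.

Now fix any ray family. For $\ell\in L$, extend $\gamma_\ell$ by two radial half-lines outside $D$. By the Jordan curve theorem this divides $D$ into two closed sets $D_\ell^+,D_\ell^-$ with intersection $\gamma_\ell$, where

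$$p([s,t])\subset D_\ell^+,\qquad p([t,s+2\pi])\subset D_\ell^-.$$

**Lemma 2.2.** *Let $\ell=(s,c)\in L$, and suppose that $\partial_s\rho(s,x)$ exists. Then $\partial_s\rho(s,x)\le c$ if $x\in D_\ell^+$, and $\partial_s\rho(s,x)\ge c$ if $x\in D_\ell^-$. In particular, $\{\ell\mid x\in\gamma_\ell\}$ is a null set for each $x\in D$.*

*Proof.* For $z\in\gamma_\ell$, (2.2) yields

$$\rho(s',z)\ge\tau(s',t)-d(z,p(t))\ge\rho(s,z)+c(s'-s)+o(|s'-s|),$$

with a remainder independent of $z$. Let $x\in D_\ell^+$ and let $s'<s$ be close to $s$. Then $p(s')\in D_\ell^-$, so a ray from $p(s')$ to $x$ contains a point $z\in\gamma_\ell$. Therefore

$$\rho(s',x)=\rho(s',z)+d(z,x)\ge\rho(s,x)+c(s'-s)+o(|s'-s|).$$

Division by $s'-s<0$ gives the first assertion. The second follows with $s'>s$. If $x\in\gamma_\ell$, both apply, and $c=\partial_s\rho(s,x)$. □

Two curves with end points on $\partial D$ are said to *cross* if their four end points are distinct and alternate, and neither curve contains an end point of the other. Let $X$ be the measure of the set of pairs $(\ell,\ell')\in L^2$ for which $\gamma_\ell$ and $\gamma_{\ell'}$ cross.

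**Lemma 2.3.** *There is a function $m$, the density of the family, such that $0\le m\le2\pi n$ and*

$$\int_L\int_{\gamma_\ell}f\,d\sigma\,d\ell=\int_Dfm\,dx \tag{2.3}$$

*for all bounded Borel functions $f$. Moreover,*

$$X\ge4\int_Dnm\,dx-4\pi Nk, \tag{2.4}$$

$$\int_Dm\,dx\ge\frac{2/N-k}{4N^2}. \tag{2.5}$$

*Proof.* The left side of (2.3) defines a finite measure $M$. By Lemma 2.2 and Fubini's theorem,

$$M(\partial D)=\int_{\partial D}|\{\ell\mid x\in\gamma_\ell\}|\,d\sigma(x)=0.$$

Let $\chi_\ell$ be the indicator function of $D_\ell^+$. If $\chi_\ell(x)\ne\chi_\ell(y)$, then $c$ lies between $\partial_s\rho(s,x)$ and $\partial_s\rho(s,y)$ whenever these exist. Lemma 2.1 thus gives

$$\int_L|\chi_\ell(x)-\chi_\ell(y)|\,d\ell\le4d(x,y).$$

Let $e$ be a unit vector, and let $U$ be open with closure in the interior of $D$. By Green's formula, the variation of the distribution $\partial_e\chi_\ell$ on $U$ is $\int_{\gamma_\ell\cap U}|\det(\dot\gamma_\ell,e)|\,d\sigma$, where $\dot\gamma_\ell$ is the unit tangent. Lower semicontinuity of the variation and Fatou's lemma yield

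$$\begin{aligned}\int_L\int_{\gamma_\ell\cap U}|\det(\dot\gamma_\ell,e)|\,d\sigma\,d\ell&\le\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\int_U\int_L|\chi_\ell(x+\varepsilon e)-\chi_\ell(x)|\,d\ell\,dx\\&\le\liminf_{\varepsilon\downarrow0}4\int_U\int_0^1n(x+r\varepsilon e)\,dr\,dx=4\int_Un\,dx.\end{aligned}$$

The mean of $|\det(\dot\gamma_\ell,e)|$ over $e$ is $2/\pi$. Hence $M(U)\le2\pi\int_Un\,dx$, which proves the first assertion.

For distinct boundary points $p(a),p(b)$ let

$$W(a,b)=\{(s,c)\mid\partial_s\tau(s,a)<c<\partial_s\tau(s,b)\}.$$

This set is contained in $A$ up to a null set. If $\ell\in W(a,b)\cap L$, then $p(a)\notin D_\ell^-$ and $p(b)\notin D_\ell^+$ by Lemma 2.2. So the end points of $\gamma_\ell$ alternate with $p(a),p(b)$.

By Lemma 2.1, $|W(a,b)\cup W(b,a)|=4\tau(a,b)$. Thus, if $\gamma_{\ell'}$ has end points $p(a),p(b)$, the $\ell\in L$ whose end points alternate with them have measure at least $4\int_{\gamma_{\ell'}}n\,d\sigma-k$. The pairs in which one ray contains an end point of the other form a null set, by Lemma 2.2. Integration over $\ell'$ gives (2.4).

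Finally take $\eta=1/(2N^2)$, $a=\pi+\eta$ and $b=2\pi-\eta$. The part of $W(a,b)$ with $0\le s\le\pi$ has measure

$$\tau(\pi,b)-\tau(0,b)-\tau(\pi,a)+\tau(0,a)\ge2\tau(0,\pi)-4N\eta\ge2/N.$$

The corresponding rays end in $p((a,b))$, so their length is at least $2\sin(\eta/2)\ge\eta/2$. This proves (2.5). □

## 3. Santaló's Formula in the Presence of Kinks

For a smooth simple medium, Santaló's formula states that the canonical family has density $m=2\pi n$. We have the upper bound and need a lower one. It will follow from an estimate of $X$ which holds for arbitrary curves.

**Lemma 3.1.** *Consider a measurable family of rectifiable arcs in $D$ with end points on $\partial D$, indexed by a finite measure space. Suppose that it has a density $m\in L^2$ in the sense of (2.3). Then the measure $X$ of its crossing pairs satisfies $X\le\frac2\pi\|m\|^2$.*

*Proof.* Let $\gamma_1,\gamma_2:[0,1]\to D$ be crossing arcs of constant speed. The map $(r_1,r_2)\mapsto\gamma_1(r_1)-\gamma_2(r_2)$ has no zero on the boundary of the square. This remains true when both arcs are deformed linearly into their chords, because their end points are extreme points of $D$. So the map has degree $\pm1$ at $0$, and its image contains a neighbourhood of $0$.

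Let $\psi_\varepsilon\ge0$ be an even mollifier supported in $|x|\le\varepsilon$, and let $\varphi_\varepsilon=\psi_\varepsilon*\psi_\varepsilon$. For small $\varepsilon$ the area formula [2] gives

$$\iint\varphi_\varepsilon(\gamma_1(r_1)-\gamma_2(r_2))\,|\det(\gamma_1'(r_1),\gamma_2'(r_2))|\,dr_1\,dr_2\ge1.$$

Let $\nu$ be the measure on pairs $(x,\alpha)$ obtained by recording position and tangent angle along the arcs, with respect to arc length, and integrating over the family. Its $x$-marginal is $m\,dx$. By Fatou's lemma,

$$X\le\liminf_{\varepsilon\downarrow0}\iint\varphi_\varepsilon(x-y)\,|\sin(\alpha-\beta)|\,d\nu(x,\alpha)\,d\nu(y,\beta).$$

Insert the uniformly convergent series

$$|\sin\alpha|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{\cos2j\alpha}{4j^2-1}.$$

The constant term contributes $\frac2\pi\|\psi_\varepsilon*m\|^2\le\frac2\pi\|m\|^2$. The other contributions are nonpositive, since

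$$\iint\varphi_\varepsilon(x-y)\cos2j(\alpha-\beta)\,d\nu\,d\nu=\int\Big|\int\psi_\varepsilon(z-x)e^{2ij\alpha}\,d\nu(x,\alpha)\Big|^2dz\ge0.\qquad\square$$

**Lemma 3.2.** *The density of a ray family with defect $k$ satisfies*

$$\int_Dm(2\pi n-m)\,dx\le Ck. \tag{3.1}$$

*If $V$ is a $C^1$ vector field with compact support in the interior of $D$ and $|V'|\le1/2$, then*

$$\int_D|m(x+V(x))-m(x)|^2\,dx\le C\Big(k+\int_D|V'|^2\,dx\Big). \tag{3.2}$$

*Proof.* Inequality (3.1) follows from (2.4) and Lemma 3.1. Since $m\le2\pi n$, (2.4) also gives

$$\tfrac\pi2X\ge\|m\|^2-Ck. \tag{3.3}$$

The maps $\Psi_\pm(x)=x\pm V(x)$ are diffeomorphisms of $D$ which fix $\partial D$ pointwise, and $\det\Psi_\pm'\ge1/4$. Write the measure $\nu$ of the preceding proof as $\nu_x\,dx$, where $\nu_x$ is a measure of mass $m(x)$ on the unit vectors $e$. The arcs $\Psi_\pm(\gamma_\ell)$ have densities $m_\pm$ given by

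$$m_\pm(\Psi_\pm(x))\det\Psi_\pm'(x)=\int|e\pm V'(x)e|\,d\nu_x(e).$$

We have $m\le2\pi N$ and

$$|e\pm V'e|=1\pm(e,V'e)+O(|V'|^2),\qquad\det\Psi_\pm'=1\pm\operatorname{div}V+O(|V'|^2).$$

It follows that $|m_+\circ\Psi_+-m|\le C|V'|$. If $\|m_\pm\|^2$ is computed by the substitution $\Psi_\pm$, the terms linear in $V'$ cancel in the sum, so

$$\|m_+\|^2+\|m_-\|^2\le2\|m\|^2+C\int_D|V'|^2\,dx. \tag{3.4}$$

Fix one sign, and form a new family from the arcs $\gamma_\ell$ and $\Psi_\pm(\gamma_\ell)$, each with half the measure $d\ell$. Applying $\Psi_\pm$ to one or both of two arcs does not affect whether they cross. So the new family has the same $X$, and its density is $(m+m_\pm)/2$. By Lemma 3.1,

$$\tfrac\pi2X\le\tfrac12\|m\|^2+\tfrac12\|m_\pm\|^2-\tfrac14\|m-m_\pm\|^2.$$

Add these inequalities for the two signs and use (3.3) and (3.4). This bounds $\|m-m_+\|^2$ by the right side of (3.2). Finally,

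$$\|m\circ\Psi_+-m\|\le2\|m-m_+\|+\|m_+\circ\Psi_+-m\|.\qquad\square$$

For small $k$, (3.1) says that $m$ is mostly close to either $2\pi n$ or $0$. Inequality (3.2) prevents both alternatives from occurring on large sets.

**Theorem 3.3.** *Let $n\in\mathcal N$. The density of every ray family with defect $k$ satisfies $0\le m\le2\pi n$ and*

$$\int_D(2\pi n-m)\,dx\le Ck. \tag{3.5}$$

*Proof.* Let $Z=\{x\in D\mid m(x)\le1/N\}$. From (3.1) we get

$$\int_{D\setminus Z}(2\pi n-m)\,dx\le Ck,\qquad\int_Zm\,dx\le Ck,\qquad|\{1/N<m<2/N\}|\le Ck. \tag{3.6}$$

It suffices to show $|Z|\le Ck$.

If exactly one of $x$ and $x+V(x)$ belongs to $Z$, then either the other lies in $\{1/N<m<2/N\}$, or the two values of $m$ differ by at least $1/N$. Hence (3.2) and (3.6) imply, for $V$ as in Lemma 3.2,

$$\int_D|1_Z(x+V(x))-1_Z(x)|\,dx\le C\Big(k+\int_D|V'|^2\,dx\Big). \tag{3.7}$$

For an open disc $B=B(z,r)$ write $aB=B(z,ar)$. Call $B$ *balanced* if $4B\subset D$ and $|Z\cap B|=|B|/2$. We claim that finitely many balanced discs $B_j=B(z_j,r_j)$ with disjoint $4B_j$ satisfy

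$$\sum|B_j|\le Ck. \tag{3.8}$$

Indeed, $\int_{B_j}\int_{B_j}|1_Z(y)-1_Z(x)|\,dx\,dy=|B_j|^2/2$. So there is a vector $v_j$ with $|v_j|\le2r_j$ and

$$\int_{B_j}|1_Z(x+v_j)-1_Z(x)|\,dx\ge|B_j|/8.$$

Splitting this translation into $q\ge8$ equal steps gives

$$\int_{3B_j}|1_Z(x+v_j/q)-1_Z(x)|\,dx\ge|B_j|/(8q).$$

Choose $\zeta\in C^1$ with compact support in $B(0,4)$, with $\zeta=1$ on $B(0,3)$ and $|\nabla\zeta|\le2$. The field

$$V(x)=\sum_j\zeta\big((x-z_j)/r_j\big)\,v_j/q$$

is supported in $\bigcup4B_j$ and satisfies $|V'|\le4/q$. By (3.7),

$$\frac1{8q}\sum|B_j|\le Ck+\frac C{q^2}\sum|B_j|.$$

A sufficiently large $q$, depending only on $N$, yields (3.8).

Let $Y$ be one of the sets $Z$ and $D\setminus Z$, chosen so that it fills at most half of $B(0,1/4)$. Let $x$ be a density point of $Y$ with $|x|<1$. Increase the radius of a small disc about $x$ up to $(1-|x|)/4$. Then move its centre $z$ radially to $0$, keeping the radius equal to $(1-|z|)/4$. Every disc $B$ obtained in this way satisfies $x\in4B\subset D$. The proportion of $Y$ in $B$ varies continuously from nearly $1$ to at most $1/2$, so one of these discs is balanced.

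Thus the discs $4B$ with $B$ balanced cover almost all of $Y$. Vitali's covering lemma and (3.8) give $|Y|\le Ck$.

If $Y=Z$, the proof is complete. If $Y=D\setminus Z$, then (3.6) gives $\int_Dm\,dx\le Ck$. By (2.5) this forces $k\ge1/C$, and then $|Z|\le\pi\le Ck$. □

## 4. Uniqueness and Stability

**Theorem 4.1.** *Let $n,\tilde n\in\mathcal N$ have data $\tau,\tilde\tau$ with kink masses $\kappa,\tilde\kappa$.*

(a) *Inequality (1.3) holds. In particular, $\tau=\tilde\tau$ implies $\|n-\tilde n\|\le C\sqrt\kappa$.*

(b) *A Borel set which is met by no ray of $n$ between boundary points has area at most $C\kappa$.*

(c) *Suppose $\kappa=0$, as is the case if $\tau$ is $C^1$ off the diagonal. Then every lower semicontinuous index with data $\tau$ which is bounded above and away from zero equals $n$ almost everywhere. Moreover, $n\in H^1_{\rm loc}$ in the interior of $D$.*

*Proof.* (a) Take the canonical family of $n$, and put $w=\tau-\tilde\tau$. The curve $\gamma_\ell$ is a minimizer for $n$ and a competitor for $\tilde n$, so

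$$\int_{\gamma_\ell}(n-\tilde n)\,d\sigma\le w(s,t(s,c)).$$

Integrate over $L$, and use (2.3), (3.5) and $|w|\le2N$. This gives

$$2\pi\int_D(n-\tilde n)n\,dx\le\int_Aw(s,t(s,c))\,ds\,dc+C\kappa.$$

The function $w(s,\cdot)$ is Lipschitz and vanishes at $s$ and $s+2\pi$. For almost every $t$, the set of $c$ with $t(s,c)>t$ has measure $\sup g_s-g_s(t)$. By Fubini's theorem,

$$\int w(s,t(s,c))\,dc=\int_s^{s+2\pi}\partial_tw\,(\sup g_s-g_s(t))\,dt=-\int_s^{s+2\pi}\partial_tw\,\partial_s\tau\,dt.$$

Now exchange $n$ and $\tilde n$ and add the two inequalities:

$$2\pi\|n-\tilde n\|^2\le-\iint\partial_tw\,\partial_sw\,ds\,dt+C(\kappa+\tilde\kappa).$$

Since $w(s,t)=w(t,s)$, the Cauchy–Schwarz inequality yields (1.3).

(b) On such a set $m=0$ almost everywhere. Apply (3.5).

(c) Any two indices of this kind belong to a common class $\mathcal N$, so uniqueness follows from (a). By (3.5), $m=2\pi n$ almost everywhere. Apply (3.2) with $k=0$ and $V=\varepsilon\zeta e$, where $\zeta$ is a cutoff function and $e$ a unit vector. It shows that the difference quotients of $n$ are bounded in $L^2$ on compact subsets of the open disc. □

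By (c), a smooth simple medium cannot be imitated by a different discontinuous or finely structured one in this class. Also, a jump of $n$ across an interior curve always produces kinks in the data. The factor $1/(2\pi)$ in (1.3) is attained by two constant indices.

The next theorem shows that $\sqrt\kappa$ is the correct order. It adapts the rearrangement of slow layers known from [4].

**Theorem 4.2.** *Let $N\ge10$ and $0<\varepsilon<1/10$. There are $n,\tilde n\in\mathcal N$ with $\tau=\tilde\tau$, $\kappa\le480\varepsilon$ and $\|n-\tilde n\|^2\ge2\varepsilon$.*

*Proof.* Let

$$S=\{x\in D\mid|x_2|<\varepsilon\},\qquad Q=\{x\in S\mid|x_1|\le1-5\varepsilon\}.$$

The two components of $S\setminus Q$ will be called plugs. Put $n=1$ on $D\setminus S$ and $n=10$ on the plugs. On $Q$ put $n=3$ for $x_2>0$ and $n=2$ for $x_2\le0$. Let $\tilde n(x_1,x_2)=n(x_1,-x_2)$. Both functions belong to $\mathcal N$, and $\|n-\tilde n\|^2=|Q|\ge2\varepsilon$.

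The wall of a plug consists of two horizontal edges and one vertical edge, each with travel time at most $5\varepsilon$. Two points $x,y$ of the wall can be joined along it in time at most $3\sqrt2\,|x-y|$ if they lie on the same or adjacent edges, and at most $15\varepsilon\le7.5|x-y|$ otherwise. Hence a ray between points outside the plugs does not enter them.

From a point of $\partial D$ in a plug, a path through the plug to its vertical edge takes time at least $40\varepsilon$. Going along $\partial D$ and then along the wall takes at most $30\varepsilon$. So a ray from such a point can leave the plug only through a horizontal edge.

It follows that a ray between boundary points enters and leaves $Q$ through its horizontal edges. These must be opposite edges, since $n=1$ along each of them. If $a,b$ are the abscissae of entry and exit, the time spent in $Q$ is

$$T(a-b)=\min_z\Big(2\sqrt{z^2+\varepsilon^2}+3\sqrt{(a-b-z)^2+\varepsilon^2}\Big).$$

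The function $T$ is even and convex. All of this holds equally for $\tilde n$, with the same $T$, and $n=\tilde n$ outside $Q$. Thus $\tau=\tilde\tau$.

Let $p(s),p(t)\notin\bar S$ be distinct. If they lie on the same side of $S$, then $\tau=|p(s)-p(t)|$. If $p(s)$ lies above $S$ and $p(t)$ below, then

$$\tau(s,t)=\min_{|a|,|b|\le1-5\varepsilon}\big(|p(s)-(a,\varepsilon)|+T(a-b)+|(b,-\varepsilon)-p(t)|\big).$$

The expression is strictly convex in $(a,b)$. Its minimizer is therefore unique and depends continuously on $(s,t)$, and $\tau$ is $C^1$ there.

Enclose the two arcs of $\bar S\cap\partial D$ in open arcs $p((a_i,b_i))$ of length $4\varepsilon$. If $p(s)$ lies outside their closures, all jumps of $g_s$ occur inside them, so

$$J(s)\le\sum_{i=1,2}|\partial_s\tau(s,b_i)-\partial_s\tau(s,a_i)|$$

for almost all such $s$. By Lemma 2.1 these $s$ contribute at most $4\sum\tau(a_i,b_i)\le320\varepsilon$ to $\kappa$. The other $s$ have measure $8\varepsilon$ and satisfy $J(s)\le20$. □

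## 5. Application to the Parallel Scanning Geometry of Ultrasound Tomography

Let $e=(\cos\theta,\sin\theta)$ and $e^\perp=(-\sin\theta,\cos\theta)$. In [12] the emitter and the receiver are placed at

$$\xi_E=ue+e^\perp,\qquad\xi_R=ue-e^\perp,\qquad u\in R.$$

We call $n:R^2\to[1/N,N]$ *admissible* if it is lower semicontinuous and equals $1$ outside $D$. The equation to be solved for $n$ is

$$\min_\gamma\int_\gamma n\,d\sigma=h(u,\theta), \tag{5.1}$$

where $\gamma$ joins $\xi_E$ to $\xi_R$ in $R^2$. By means of $h(u,\theta+\pi)=h(-u,\theta)$, we regard $h$ as a function on the cylinder $R\times(R/2\pi Z)$. These data are not the function $\tau$, but they also single out a ray family.

For $u\ne0$ both end points lie outside $D$, and a minimizer is straight outside $D$. So it is either the segment from $\xi_E$ to $\xi_R$, missing $D$, or it consists of a segment, a ray in $D$, and another segment. Write its initial and final directions as

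$$v_E=\sin\alpha\;e-\cos\alpha\;e^\perp,\qquad v_R=\sin\beta\;e-\cos\beta\;e^\perp.$$

The minimizer stays in the strip $|(\xi,e^\perp)|\le1$ and in the disc $|\xi|\le|\xi_E|$. Therefore

$$|\alpha|,|\beta|\le\pi/2,\qquad\cos\alpha\ge u\sin\alpha,\qquad\cos\beta\ge-u\sin\beta. \tag{5.2}$$

Moving the end points of the first and last segments gives a smooth function which touches $h$ from above. Hence, wherever $h$ is differentiable and $u\neq0$,

$$\partial_uh=\sin\beta-\sin\alpha,\qquad\partial_\theta h=(\sin\alpha+u\cos\alpha)+(\sin\beta-u\cos\beta). \tag{5.3}$$

For every $u$, including $u=0$, the system (5.3) has at most one solution satisfying (5.2). Indeed, (5.2) confines $\alpha$ and $\beta$ to intervals on which both sines and both brackets are strictly increasing. By the first equation a larger $\alpha$ requires a larger $\beta$, and this contradicts the second.

Thus $\nabla h(u,\theta)$ determines the oriented line $\ell(u,\theta)$ through $\xi_E$ with direction $v_E$. An oriented line with direction $v$ which meets the open disc is described by its entry point $p(s)$ and by $c=-(v,p'(s))\in(-1,1)$. These lines have total measure $\int ds\,dc=4\pi$. Let $\kappa_\parallel(h)$ be the measure of those among them which do not occur as $\ell(u,\theta)$ at a point of differentiability with $u\ne0$. This number depends only on the data.

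**Lemma 5.1.** *If the data $h$ of an admissible index are continuously differentiable, then $\kappa_\parallel(h)=0$.*

*Proof.* The conditions (5.2) and (5.3) are closed, and $(\alpha,\beta)$ is bounded. So they have a solution also for $u=0$, and the unique solution depends continuously on $(u,\theta)$. For $|u|\ge2$, a path through $D$ takes time at least $2(\sqrt5-1)>2$, and hence $\alpha=0$.

Identify $(u,\theta)$ with the oriented line from $\xi_E$ to $\xi_R$. Then $\ell$ is a continuous map of the cylinder into itself which is the identity outside a compact set. It has degree one and is therefore onto. Among the lines $\ell(0,\theta)$, at most one enters the open disc at any given boundary point, so they form a null set. □

**Theorem 5.2.** *Let $n,\tilde n$ be admissible, with data $h,\tilde h$. Then*

$$\|n-\tilde n\|^2\le4\sup|h-\tilde h|+C\big(\kappa_\parallel(h)+\kappa_\parallel(\tilde h)\big). \tag{5.4}$$

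*In particular, the admissible solutions of (5.1) form a set of $L^2$-diameter at most $C\sqrt{\kappa_\parallel(h)}$. If $h$ is continuously differentiable, any two of them agree almost everywhere.*

*Proof.* Let $\tau$ and $A$ belong to the restriction of $n$ to $D$. Lower semicontinuity gives $n\le1$ on $\partial D$, so $|\partial_s\tau|\le1$ and $|c|<1$ on $A$. Let $L$ be the set of $(s,c)\in A$ which occur as $\ell(u,\theta)$ at a point of differentiability with $u\ne0$. Then $|A\setminus L|\le\kappa_\parallel(h)$.

For $\ell=(s,c)\in L$ choose such a point $(u,\theta)$ and a minimizer in (5.1). Let $\gamma_\ell$ be its part in $D$, running from $p(s)$ to $p(t)$. We have $p(t)\ne p(s)$. Otherwise the two segments would form a corner in the half-plane beyond the tangent at $p(s)$, and cutting this corner would save time.

The first segment meets $\partial D$ transversally. For $s'$ near $s$, minimality therefore gives

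$$|\xi_E-p(s')|+\tau(s',t)\ge|\xi_E-p(s)|+\tau(s,t).$$

Since $\partial_s|\xi_E-p(s)|=-c$, this implies (2.2). So the $\gamma_\ell$ form a ray family with defect at most $\kappa_\parallel(h)$.

Using the same curve from $\xi_E$ to $\xi_R$ as a competitor for $\tilde n$, we obtain

$$\int_{\gamma_\ell}(n-\tilde n)\,d\sigma\le h(u,\theta)-\tilde h(u,\theta).$$

Integration over $L$ and Theorem 3.3 yield

$$2\pi\int_D(n-\tilde n)n\,dx\le4\pi\sup|h-\tilde h|+C\kappa_\parallel(h).$$

Exchanging $n$ and $\tilde n$ and adding gives (5.4). The last assertion follows from Lemma 5.1. □

For example, $h\equiv2$ implies $n=1$ almost everywhere: no admissible object of positive area produces exactly the times-of-flight of the empty tank.

The estimates concern the continuous problem with exact data, and they do not provide a way to estimate $\kappa$ or $\kappa_\parallel$ from noisy samples. Sharpness has been shown only for the geometry (1.1). The proofs depend on the crossing of rays in the plane and do not apply to the three-dimensional problem in [12].

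## References

1. Croke, C.B.: Rigidity and the distance between boundary points. J. Differential Geom. **33**, 445–464 (1991)
2. Evans, L.C., Gariepy, R.F.: Measure theory and fine properties of functions. Boca Raton: CRC Press 1992
3. Freedman, M.H., He, Z.-X.: Divergence-free fields: energy and asymptotic crossing number. Ann. of Math. **134**, 189–229 (1991)
4. Gerver, M., Markushevich, V.: Determination of a seismic wave velocity from the travel-time curve. Geophys. J. Roy. Astron. Soc. **11**, 165–173 (1966)
5. Guillarmou, C., Mazzucchelli, M., Tzou, L.: Boundary and lens rigidity for non-convex manifolds. Amer. J. Math. **143**, 533–575 (2021)
6. Ilmavirta, J., Kykkänen, A.: Pestov identities and X-ray tomography on manifolds of low regularity. arXiv:2112.05523
7. Ivanov, S.: Filling minimality of Finslerian 2-discs. arXiv:0910.2257
8. Kechris, A.S.: Classical descriptive set theory. New York: Springer 1995
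9. Kirkkopelto, P., Manu, M., Salo, M.: Regularity for the geodesic X-ray transform in nonsmooth geometry. arXiv:2606.14221
10. Lam, K.: Determination of DN map from the scattering relation for simple surfaces at low regularity. arXiv:2311.04530
11. McKinnon, G.C., Bates, R.H.T.: A limitation on ultrasonic transmission tomography. Ultrasonic Imaging **2**, 48–54 (1980)
12. Meyn, K.-H.: Solution of underdetermined nonlinear equations by stationary iteration methods. Numer. Math. **42**, 161–172 (1983)
13. Monard, F., Stefanov, P., Uhlmann, G.: The geodesic ray transform on Riemannian surfaces with conjugate points. Comm. Math. Phys. **337**, 1491–1513 (2015)
14. Muhometov, R.G.: The problem of recovery of a two-dimensional Riemannian metric and integral geometry. Soviet Math. Dokl. **18**, 27–31 (1977)
15. Otal, J.-P.: Sur les longueurs des géodésiques d'une métrique à courbure négative dans le disque. Comment. Math. Helv. **65**, 334–347 (1990)
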